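# Harmonic Periodic Scheduling on the Optimal Number of Machines with Speed 1+ε

Claude

*Autonomous unpublished manuscript*

**Keywords:** Periodic Scheduling, Harmonic Periods, Height-Divisible 2D Packing, Approximation Scheme, Speed Augmentation.

**Abstract.** We study non-preemptive, strictly periodic jobs with harmonic periods on identical machines, where all occurrences of a job use the same machine. Unless P = NP, the minimum number of machines cannot be approximated within a factor below 2, even asymptotically. We show that an arbitrarily small increase in speed removes this barrier. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm schedules the jobs at speed $1+\varepsilon$ on no more machines than are needed at unit speed. The numbers of machines and of distinct periods are part of the input, and the machines may have different least periods. Consequently, the minimum speed for a given number of machines has a polynomial-time approximation scheme. We also prove that the degree of the polynomial must depend on $\varepsilon$ unless FPT = W[1], and that it cannot be $O(\varepsilon^{-1/8})$ under the Exponential Time Hypothesis.

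## 1 INTRODUCTION AND RELATED WORK

Time-triggered systems in aircraft and cars execute their jobs according to a periodic table computed offline. The designer has to decide how many processors are needed, how fast they must be, and when each job starts. The periods are often harmonic, meaning that each one divides the next. An industrial example is the avionics problem of (Eisenbrand et al., 2010b).

This Periodic Scheduling Problem (PSP) is strongly NP-complete even on one machine (Cai and Kong, 1996; Korst et al., 1996). In (Grus et al., 2024), the single-machine problem was shown to be equivalent to height-divisible 2D (HD2D) packing. The experiments there indicate that the difficulty is fragile: fully utilized instances that defeat exact solvers yield to first fit once a little of the load is removed. In this paper, we ask whether a small amount of slack makes the problem tractable in the worst case, on any number of machines. We measure slack by speed, so that every job remains scheduled.

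The closest earlier work is (Eisenbrand et al., 2010a). For harmonic periods, it gives a 2-approximation for the number of machines and proves that this factor is tight, even asymptotically. It also gives asymptotic approximation schemes when the number of periods is constant. In (Korst et al., 1996), the number of machines is minimized exactly when periods and processing times together form one harmonic set. If the periods are powers of two, rounding the processing times therefore attains the optimal number of machines at speed 2. We know of no earlier guarantee with speed arbitrarily close to 1. The recent scheme of (Kleinberg and Mishra, 2026) concerns the pinwheel problem, which has unit jobs and does not require strict periodicity.

On one machine, minimizing the speed amounts to minimizing the width of the HD2D packing. In (Hanen and Hanzálek, 2020), this width is approximated with an additive error of one processing time. In (Hanen et al., 2026), it is minimized exactly for harmonic processing times. That paper also reduces several machines to one, in a model where every machine is cut into rows of the same length, the least period of the instance.

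Without this restriction, each machine has its own row length, and choosing it is part of the problem. Long rows exclude frequent jobs, and short rows exclude long jobs. A job can thus be big on one machine and negligible on another, and a decision made for a short period can affect arbitrarily long periods.

We use dual approximation and the distinction between big and small jobs from (Hochbaum and Shmoys, 1987), a sweep through scales as in (Hochbaum and Shmoys, 1988), and the rounding of basic solutions from (Karmarkar and Karp, 1982). Our sweep stores older information with less precision, an idea familiar from (Datar et al., 2002). The main work is to do so without accumulating errors and without using a single extra machine.

The main contributions are the following:

- We show that, up to a small loss of speed, all packing decisions for the machines of one row length can be completed once $O(\log(1/\varepsilon))$ longer row lengths have come into use. See Section 3.
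- We schedule any harmonic instance that is feasible on $m$ identical unit-speed machines on $m$ machines of speed $1+\varepsilon$, in polynomial time for fixed $\varepsilon$. See Section 4.
- We prove that running time $f(\varepsilon)|I|^{O(1)}$ is impossible unless FPT = W[1]. This separates the PSP from makespan scheduling, which has such a scheme even on machines of different speeds (Jansen, 2010). See Section 5.

## 2 PROBLEM DEFINITION

An instance $I$, of binary length $|I|$, has $n\ge2$ jobs and $m\le n$ identical machines. Job $J_i$ has a rational processing time $p_i>0$ and an integer period $T_{\alpha_i}$. The distinct periods are $T_0<\dots<T_{r-1}$, and each divides the next. We call $\alpha_i$ the *level* of $J_i$ and $\eta_i=p_i/T_{\alpha_i}$ its *utilization*.

A schedule at speed $s$ gives each job one machine and a start time $o_i$. The job occupies that machine during the intervals
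$$[\,o_i+jT_{\alpha_i},\ o_i+jT_{\alpha_i}+p_i/s\,),\qquad j\in\mathbb Z .$$
The intervals on each machine must be pairwise disjoint.

We describe a machine by a bin tree (Eisenbrand et al., 2010a), whose nodes are the sub-bins of the canonical HD2D packing (Grus et al., 2024). In a *tree of type $k$*, the nodes of level $\ell\in\{k,\dots,r-1\}$ are the residue classes modulo $T_\ell/T_k$. The children of a node are its subclasses at the next level. A *row* is a path from the root to a leaf. A job may be placed only in a node of its own level, and the *load* of a row is the total processing time placed on it.

**Lemma 1.** *If a set of jobs is placed in a tree of type $k$ with all loads at most $sT_k$, then it has a schedule on one machine at speed $s$. Conversely, if it has such a schedule and its least period is $T_k$, then it has such a placement.*

*Proof.* Cut time into windows $[vT_k,(v+1)T_k)$. Run each job in the windows whose index belongs to its node. Its offset is the running time of the jobs in the proper ancestors of this node and of the earlier jobs in the node itself. The offset is the same in all these windows, and no collision occurs.

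Conversely, put the origin at the start of a job of period $T_k$. No occurrence then crosses a window boundary. The windows used by a job of level $\ell$ form a residue class modulo $T_\ell/T_k$, and we place the job in that node. ∎

The choice of types matters. The jobs $(p,T)=(1,1)$ and $(M,M)$ fit on two unit-speed machines, but two trees of type 0 would need speed $M$.

We will use the following identity. Suppose that objects with widths are placed in trees of type $k$, and let $x(v)$ be the total width in node $v$ and its ancestors. An object of level $\ell'\le\ell$ contributes to $T_\ell/T_{\ell'}$ nodes of level $\ell$. Hence
$$\sum_{v\text{ of level }\ell}\frac{x(v)}{T_\ell}=\sum_{\text{objects of level }\ell'\le\ell}\frac{\text{width}}{T_{\ell'}}. \tag{1}$$
In particular, the utilization of a tree is its average row load divided by $T_k$.

## 3 CONTAINER PACKING AND PERIODIC SCHEDULING

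In this section, we separate two tasks: reserving space in the trees, and distributing this space among the jobs. Fix $0<\varepsilon\le1/2$ and put
$$q=\lceil 11/\varepsilon\rceil,\qquad \delta=1/q,\qquad C=q^2+q,\qquad L=\lceil\log_2(6q^3)\rceil .$$
We assume $\eta_i\le1$ for all $i$, since otherwise there is no unit-speed schedule.

We round every processing time down to a power of $1+\delta$ and call the result the *size* of the job. Rounding preserves feasibility, and undoing it costs a factor $1+\delta$ in speed. Until the proof of Theorem 1, all jobs are rounded.

### 3.1 Containers, Stores and First Fit

A size $p$ is *small* for type $k$ if $p\le\delta T_k$, and *big* if $\delta T_k<p\le T_k$. The *unit* of type $k$ is $g_k=\delta^2T_k$. Nodes of a tree of type $k$ may hold the following *containers*:

- a *slot* for a big size $p$, of width $\lceil p/g_k\rceil$ units;
- a *strip*, of width one unit.

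Distinct big sizes differ by more than $g_k$. A type therefore has at most $q^2$ kinds of containers, the strip included.

A *container packing* consists of at most $m$ trees with containers of total width at most $C$ units, that is $(1+\delta)T_k$, on each row. We denote its used types by $k_1<k_2<\cdots$ and the number of trees of type $k_j$ by $m_j\ge1$.

We account for the reserved space in *stores*. There is a store $S_p$ for each size $p$ and a store $F_k$ for each type $k$. A slot for $p$ at level $\ell$ *supplies* $p/T_\ell$ to $S_p$ at level $\ell$. A strip of type $k$ at level $\ell$ supplies $g_k/T_\ell$ to $F_k$ at level $\ell$. A *bonus $\beta$* is an additional supply of $\beta m_j$ to $F_{k_j}$ at level $k_j$, for every used type $k_j$.

The *route* of a job of size $p$ is
$$S_p,\ F_a,\ F_{a+1},\ \dots,\ F_{r-1},$$
where $a$ is the least type for which $p$ is small. If there is no such type, the route is $S_p$ alone. Two routes that meet stay together. A supply *covers* the jobs if it can be divided so that each $J_i$ receives $\eta_i$ from stores on its route, out of supply of levels at most $\alpha_i$.

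*First Fit* visits the levels in increasing order and maintains a *stock* $z(Q)$ in every store $Q$. At level $\ell$, it adds the supply of that level to the stocks and then serves the jobs of level $\ell$ one by one. A job follows its route and takes as much as it can from each store until it has its utilization.

**Lemma 2.** *Suppose that, at level $\ell$, the current stocks and the supply of later levels cover the unserved jobs. Then First Fit can serve the next job of level $\ell$, and the same property holds afterwards.*

*Proof.* Let $J_i$ be this job. Choose a cover in which the amounts received by $J_i$, listed along its route, are lexicographically largest. Suppose that $J_i$ uses a store $Q'$ without receiving the whole stock of an earlier store $Q$.

If some stock of $Q$ is unused, $J_i$ can take it instead. Otherwise, another job uses the stock of $Q$. Its route also contains $Q'$, and all current stock is available to it, so the two jobs can exchange a positive amount. Both cases contradict the choice of the cover. Thus $J_i$ receives exactly what First Fit gives it. ∎

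### 3.2 From a Container Packing to a Schedule

**Lemma 3.** *If a container packing with bonus $\beta$ covers the jobs, then a schedule on $m$ machines at speed $1+\beta+4\delta$ can be computed from it in polynomial time.*

*Proof.* Run First Fit, which succeeds by Lemma 2. When the level increases, replace each unused slot by one slot in every child of its node. This does not change the width on any row. At level $\ell$, the stock of $S_p$ is then $p/T_\ell$ times the number of unused slots for $p$ at that level. So a job takes either all or none of its utilization from $S_p$. In the first case, we put it in an unused slot.

Give every other job to the first store $F_k$ from which it takes a positive amount. Then $k=k_j$ is a used type, the job is small for $k$, and its level is at least $k$. At each level $\ell'$, at most one job given to $F_k$ is not served entirely by $F_k$, because such a job empties the store. These jobs have total utilization at most $\sum_{\ell'\ge k}\delta T_k/T_{\ell'}\le2\delta$.

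For a node $v$ in a tree of type $k$, let $\varphi(v)$ be $(\beta+2\delta)T_k$ plus the width of the strips in $v$ and its ancestors. By (1), the jobs of level at most $\ell$ given to $F_k$ have total utilization at most
$$\sum_{v\text{ of level }\ell}\varphi(v)/T_\ell .$$

Place these jobs in order of level. Let $\psi(v)$ be their total size placed so far in $v$ and its ancestors. By (1), just before a job of level $\ell$ is placed, some node $v$ of that level has $\psi(v)<\varphi(v)$. Put the job there.

Considering the last job placed on a row shows that its leaf ends with $\psi\le\varphi+\delta T_k$. Including the slots, the load of the row is at most $(1+\delta)T_k+(\beta+3\delta)T_k$. Lemma 1 gives the schedule.

The trees may be exponentially large, but we store only the nodes with a job or container in their subtree, and at most $n$ unused slots per size at the current level. Both $\varphi$ and $\psi$ are constant on each omitted subtree. All steps therefore take polynomial time. ∎

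### 3.3 Retirement of Types

We say that type $k_j$ *retires* at level $k_{j+L}$, if that used type exists.

**Definition 1.** A *plan* is a container packing in which no type has a container at a level greater than its retirement level, and at most $n$ nodes of each type hold containers.

**Lemma 4.** *If the jobs have a unit-speed schedule on $m$ machines, then some plan with bonus $\delta$ covers them.*

*Proof.* Take the trees given by Lemma 1. We treat each used type $k=k_j$ separately, together with its own jobs.

Replace every big job by a slot. Let $x(v)$ be the total size of the small jobs in $v$ and its ancestors. Put
$$\lceil x(v)/g_k\rceil-\lceil x(\mathrm{parent}(v))/g_k\rceil$$
strips in $v$, where the second term is zero at a root. A row has fewer than $q$ big jobs, so its containers occupy at most $C$ units.

By (1), for every $\ell$, the strips up to level $\ell$ supply at least the utilization of the small jobs up to level $\ell$. Hence the containers cover the jobs of this type. Moreover, every node with a container held a job. If the type never retires, we are done.

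Otherwise, let $\ell^*=k_{j+L}$. For each row, let $w$ be $C$ minus the number of units used at levels less than $\ell^*$. Let $c$ be the multiset of its containers at levels at least $\ell^*$. Give every row weight $T_{\ell^*}/T_{r-1}$, so that the rows through one node of level $\ell^*$ weigh 1 in total. For nonempty $c$, let $y_{w,c}$ be the weight of the rows with data $(w,c)$. Three facts follow:

1. The sum $\sum_c y_{w,c}$ is at most the number of nodes of level $\ell^*$ whose proper ancestors leave $w$ units free.
2. The sum $\sum_{w,c}y_{w,c}$ is at most the number of jobs of this type with level at least $\ell^*$.
3. Taking $y_{w,c}$ copies of each $c$ at level $\ell^*$ would supply every store with exactly what the containers of levels at least $\ell^*$ supply to it.

Regard the $y_{w,c}$ as nonnegative variables. Fix the value of $\sum_c y_{w,c}$ for each $w$, and fix the total supply to each store. These are at most $C+1+q^2\le3q^2$ equations, so they have a nonnegative solution $y'$ with at most $3q^2$ nonzero entries.

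Remove all containers of levels at least $\ell^*$. For every $(w,c)$, put $c$ in $\lfloor y'_{w,c}\rfloor$ nodes of level $\ell^*$ with $w$ free units, using each node at most once. Fact 1 makes this possible. By Fact 2, at most $n$ nodes of this type now hold containers.

By Fact 3, the removed supply is restored, at no later level, except for a total of at most
$$3q^2(1+\delta)\,T_k/T_{\ell^*}\le6q^2\,2^{-L}\le\delta .$$
The jobs that used the missing supply have level at least $\ell^*$ and size at most $T_k\le\delta T_{\ell^*}$. They can therefore use the bonus of $F_{\ell^*}$. No other type retires at $\ell^*$, so this bonus is claimed only once. ∎

## 4 APPROXIMATION SCHEME

In this section, we prove the main result.

**Theorem 1.** *Given an instance with harmonic periods and $0<\varepsilon\le1/2$, a deterministic algorithm either finds a schedule on $m$ machines at speed $1+\varepsilon$, or correctly reports that there is no schedule on $m$ machines at unit speed. Its running time is*
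$$(n/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,|I|^{O(1)} .$$

We build a plan level by level while running First Fit. By Lemma 4, at most $L+1$ types receive containers at any level. However, retired types leave stock behind. About $\log n$ of them can still matter, and recording each to a fixed absolute precision would give $n^{\Omega(\log n)}$ possible states. Rounding their stocks afresh at each level would accumulate errors.

We therefore describe these stocks by numbers that do not change when jobs are served. We round those numbers on nested grids, and newly opened machines pay for the rounding.

### 4.1 Groups and Thresholds

Suppose that types $k_1<\dots<k_t$ have been opened, and put $T_{k_0}=0$. For $1\le h\le t$, let $P_h$ be the set of sizes $p$ with
$$\delta T_{k_{h-1}}<p\le\delta T_{k_h}.$$
*Group $h$* consists of $F_{k_h}$ and the stores $S_p$ with $p\in P_h$. Stores of unused types are empty, so we ignore them. The route of a size $p\in P_h$ is then $S_p,F_{k_h},F_{k_{h+1}},\dots$

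If $p\in P_h$ is big for $k_j$, then $j<h$ and $T_{k_j}\ge p>\delta T_{k_{h-1}}$. Since $2^L>q$, this gives
$$h-L\le j<h,\qquad\text{and } p\text{ is big for }k_{h-1}. \tag{2}$$
Thus at most $q^2$ stores of group $h$ ever receive supply, and none does after $k_h$ retires.

During the algorithm, groups $1,\dots,d$ are *closed*, groups $d+1,\dots,f$ are *frozen*, and all other stores are *live*. If $d>0$, then $F_{k_d}$ has infinite stock and the other stores of the closed groups are empty.

The frozen stocks are described by a number $X\ge0$ and a *threshold* $A(Q)\ge0$ for each frozen store $Q$. Let $D_p$ be the total utilization of the jobs of size $p$ served so far, and write $x^+=\max(x,0)$. Put $O_d=X$. For $d<h\le f$ and $p\in P_h$, we maintain
$$\begin{aligned}
V_h&=O_{h-1}+\sum_{p\in P_h}\bigl(D_p-A(S_p)\bigr)^+, & O_h&=\bigl(V_h-A(F_{k_h})\bigr)^+,\\
z(S_p)&=\bigl(A(S_p)-D_p\bigr)^+, & z(F_{k_h})&=\bigl(A(F_{k_h})-V_h\bigr)^+ .
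\end{aligned}\tag{3}$$
One can think of pouring all served jobs into stores of capacities $A$. Then $V_h$ is the inflow of $F_{k_h}$ and $O_h$ is its overflow.

**Lemma 5.**

*(a) Serving a job by First Fit preserves (3) without changing $X$ or the thresholds. Each $O_h$ grows by the amount that the job carries past $F_{k_h}$.*

*(b) Suppose that we raise thresholds and lower $X$ by a total of $\Delta$, and recompute the stocks by (3). Then no stock decreases, no $O_h$ increases, and the sum of the frozen stocks grows by at most $\Delta$.*

*Proof.* If the inflow $x$ of a store with threshold $A$ grows by $\eta$, then $(A-x)^+$ falls by $\min\{\eta,(A-x)^+\}$, and $(x-A)^+$ grows by the rest of $\eta$. This is what First Fit does, which proves (a).

In (b), monotonicity follows by induction on $h$. Summing (3) over the frozen stores gives
$$\sum z(Q)=\sum A(Q)-\sum D_p-X+O_f .$$
Since $O_f$ does not increase, the left side grows by at most $\Delta$. ∎

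### 4.2 The Sweep

We first give the sweep as a procedure that makes choices. Initially, $t=d=f=X=0$ and all stocks are zero. For $\ell=0,\dots,r-1$, perform the following steps.

1. **Open.** Either do nothing, or increase $t$, set $k_t=\ell$, open $m_t\ge1$ trees of this type, and add $\delta m_t$ to $z(F_\ell)$. At most $m$ trees may be opened in total.

2. **Pack.** For each opened type that did not retire at an earlier level, *keep* at most $n$ nodes of level $\ell$. For a new type, these are the roots. Otherwise, they are chosen among the children of the nodes kept at level $\ell-1$. Put any containers that fit into the kept nodes, and add their supply to the stocks.

3. **Serve.** Serve the jobs of level $\ell$ by First Fit. If this is impossible, the run fails.

4. **Compress.** If a type was opened in Step 1 and $t>L$, do the following.

   (a) *Freeze* group $h=t-L$ and set $f=h$. For $p\in P_h$, set $A(S_p)=D_p+z(S_p)$ if $z(S_p)>0$, and $A(S_p)=0$ otherwise. Compute $V_h$ and set $A(F_{k_h})=V_h+z(F_{k_h})$. Then (3) holds and $O_h=0$.

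   (b) *Close* old groups. Let $d'$ be the largest index in $\{1,\dots,f\}$ with $T_{k_{d'}}\le T_{k_t}/n$. If it exists and exceeds $d$, set $X=O_{d'}$ and $d=d'$, give $F_{k_d}$ infinite stock, and empty the other stores of groups $1,\dots,d$.

   (c) *Coarsen.* Let $\mu_t=\lfloor\log_2m_t\rfloor$. In every frozen group $h$, round each threshold up to a multiple of $2^{\mu_t-t+h}$. Round $X$ down to a multiple of $\delta$. Recompute the frozen stocks by (3).

5. **Trim.** Reduce the stock of each live $S_p$ to $np/T_\ell$ if it is larger. Round the stock of each live $F_{k_j}$ up to a multiple of $\delta/r$.

**Lemma 6.** *If the jobs have a unit-speed schedule on $m$ machines, then some run succeeds. The containers of every successful run cover the jobs with bonus $5\delta$.*

*Proof.* For the first claim, follow the plan of Lemma 4. Keep the roots and the nodes that have a container in their subtree. We show that the stocks and the future supply, including the future bonus, always cover the unserved jobs.

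Steps 1 and 2 turn supply into stock, and Step 3 preserves the property by Lemma 2. Step 4(a) changes no stock. Every route through a store emptied in Step 4(b) reaches the new infinite stock. Step 4(c) decreases no stock, by Lemma 5. Finally, the cap in Step 5 is at least the total utilization of the unserved jobs of size $p$. So the run succeeds.

For the second claim, consider the stock that jobs consume and that does not come from containers. We charge the following amounts to type $k_j$:

- The amount $\delta m_j$ added in Step 1.
- The roundings of $F_{k_j}$ in Step 5. They total at most $\delta$.
- The stock created by Step 4(c) at level $k_j$. A group has at most $q^2$ nonzero thresholds. By Lemma 5, this stock is at most
$$\delta+\sum_{h\le j-L}q^2m_j2^{h-j}\le\delta+2q^2\,2^{-L}m_j\le\delta+\delta m_j .$$
- The amount taken from an infinite stock created at level $k_j$. Its users have size at most $\delta T_{k_j}/n$ and period at least $T_{k_j}$, so they take at most $\delta$.

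The total charge is at most $5\delta m_j$. Every job consuming any of it has level at least $k_j$ and has $F_{k_j}$ on its route. It can therefore use the bonus of $F_{k_j}$ instead. ∎

### 4.3 Number of States

The *state* of a run at the end of level $\ell$ consists of:

- $\ell$, $t$, $d$, the number of opened trees, and the types $k_h$ for $d\le h\le t$;
- for each unretired type and each $w\in\{0,\dots,C\}$, the number of kept nodes with $w$ units still free;
- the live stocks, the number $X$, and the thresholds of the frozen groups.

At this point $f=\max(t-L,0)$, and the numbers $D_p$ depend only on $\ell$ and the instance. The state therefore determines all stocks. Kept nodes of the same type with the same free width are interchangeable, so runs with the same state have the same continuations.

**Lemma 7.** *The number of states reached by all runs is $n^{O(q^2L)}$.*

*Proof.* We first count everything except the thresholds. Next we bound the thresholds at the moment they are created, and finally we count their possible values.

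*The other components.* By Step 4(b), every frozen group $h$ satisfies
$$2^{t-h}\le2^{k_t-k_h}\le T_{k_t}/T_{k_h}<n. \tag{4}$$
Once $k_d$ and the last $L$ types are given, there are thus at most $n$ choices for the set of types of the frozen groups. The node counts have at most $(n+1)^{L(C+1)}$ values.

A live store $S_p$ can be nonempty only if $p$ is big for one of $k_{t-L},\dots,k_t$. For sizes in a group, this follows from (2). A size $p>\delta T_{k_t}$ that has received a slot is big for $k_t$. So there are at most $(L+1)q^2$ such stores. Each holds one of the $n+1$ multiples of $p/T_\ell$ allowed by Step 5.

By (1), the containers of type $k_j$ supply at most $(1+\delta)m_j$. Together with Steps 1 and 5,
$$\text{type }k_j\text{ adds at most }2m_j\text{ to live stores during the whole run.} \tag{5}$$
Hence each of the at most $L$ live stores $F_{k_j}$ has at most $2nqr+1$ possible stocks.

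Induction over the run and over $h$ gives $O_h\le\sum_{p\le\delta T_{k_h}}D_p\le n$. Thus $X$ has at most $nq+1$ values. Since $r\le n$, all these components together have $n^{O(q^2L)}$ values.

*The initial thresholds.* Consider the moment when group $h$ is frozen, so that $t=h+L$. Every threshold created in Step 4(a) is at most
$$Z=O_{h-1}+\sum_{p\in P_h}D_p+\sum_{Q\text{ in group }h}z(Q).$$
Let $\mathcal Q$ consist of group $h$ and the stores $F_{k_{h+1}},\dots,F_{k_{h+L}}$. The third term of $Z$ is stock still in $\mathcal Q$. The second was taken from $\mathcal Q$ by jobs with sizes in $P_h$.

The first term is zero if $h=1$. Otherwise, it was zero when group $h-1$ was frozen, and Step 4 never increases it. By Lemma 5, it is at most the amount taken from $\mathcal Q$ by jobs of size at most $\delta T_{k_{h-1}}$.

Therefore $Z$ is at most the total amount added to $\mathcal Q$. These stores have been live until now. By (2) and (5),
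$$Z\le2\sum_{j=\max(1,h-L)}^{h+L}m_j. \tag{6}$$

*The coarsened thresholds.* Fix the other components of a state, and assume that it has a frozen group. Put $\Lambda=\lceil\log_2n\rceil$. By (4), $L<\Lambda$ and there are fewer than $\Lambda$ frozen groups. For a run reaching this state, define
$$E_i=\max\{\mu_j-j:\ \max(1,i)\le j\le t\},\qquad t-\Lambda-L\le i\le t .$$
This integer sequence is non-increasing, has at most $2\Lambda$ terms, and lies in $[-t,\,3\Lambda-t]$. There are at most $2^{5\Lambda}$ such sequences. Fix one of them.

A threshold of group $h$ has been rounded up to a multiple of $2^{\mu_j-j+h}$ for each $j=h+L,\dots,t$. These grids are nested, so the result is the same as one rounding to the coarsest grid. Its spacing is $2^{h+E_{h+L}}$.

For $j\ge h-L$ we have $m_j<2^{E_{h-L}+j+1}$. By (6), the initial value of the threshold was at most $2^{h+L+3+E_{h-L}}$. This bound lies on the coarsest grid, so rounding does not exceed it. The threshold therefore has at most
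$$2^{\,L+4+E_{h-L}-E_{h+L}}$$
possible values.

When these exponents are summed over $h$, each difference $E_i-E_{i+1}$ is counted at most $2L$ times. Hence
$$\sum_{h\text{ frozen}}\bigl(L+4+E_{h-L}-E_{h+L}\bigr)\le(L+4)\Lambda+6L\Lambda .$$
By (2), the types determine at most $q^2$ stores per group whose thresholds can be nonzero. The thresholds thus have $2^{O(q^2L\Lambda)}=n^{O(q^2L)}$ joint values. ∎

**Proof of Theorem 1.** We compute the reachable states level by level and store one partial run for each.

To list the successors of a state, we try all choices in Step 1. In Step 2, the only relevant outcome for a type is the new vector of node counts together with the number of containers of each kind. There are at most $(n+1)^{C+1}(nC+1)^{q^2}$ such outcomes.

To find the attainable ones, we first try all possible counts of kept children by free width. We then fill these nodes one at a time and remove duplicate partial outcomes. A node has at most $2^{C+q^2}$ possible contents. We combine the outcomes of the at most $L+1$ types, and Steps 3 to 5 involve no choices.

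All numbers have length polynomial in $|I|$ and $q$. By Lemma 7, the total time is $(nq)^{O(q^2L)}|I|^{O(1)}$.

If no run succeeds, Lemma 6 shows that the rounded instance, and hence the original one, has no unit-speed schedule. Otherwise, Lemmas 6 and 3 schedule the rounded jobs at speed $1+9\delta$. The original jobs then need speed at most
$$(1+9\delta)(1+\delta)\le1+11\delta\le1+\varepsilon. \qquad ∎$$

**Corollary 1.** *For harmonic periods and every fixed $\varepsilon>0$, each of the following can be computed in polynomial time:*

1. *a schedule at speed $1+\varepsilon$ on at most the minimum number of machines needed at unit speed, provided that all $\eta_i\le1$;*
2. *a schedule on $m$ machines at no more than $1+\varepsilon$ times the minimum speed;*
3. *a unit-speed schedule on $m$ machines, provided that the instance stays feasible when all processing times are multiplied by $1+\varepsilon$.*

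*Proof.* For the first claim, try $m=1,\dots,n$. For the second, the minimum speed lies between $\max_i\eta_i$ and $\sum_ip_i/T_0$. Take a geometric grid of ratio $1+\varepsilon/3$ covering this range. For each speed $s$ on the grid, apply Theorem 1 with accuracy $\varepsilon/3$ to the processing times $p_i/s$, and return the best schedule. For the third, apply Theorem 1 to the enlarged jobs. ∎

## 5 LOWER BOUND

In this section, we show that the exponent in Theorem 1 has to grow with $1/\varepsilon$. The notation introduced here is independent of Sections 3 and 4.

**Theorem 2.** *Let $f$ be any computable function. Unless FPT = W[1], no algorithm with the guarantee of Theorem 1 runs in time $f(\varepsilon)|I|^{O(1)}$. Unless the Exponential Time Hypothesis (ETH) fails, none runs in time $f(\varepsilon)|I|^{O(\varepsilon^{-1/8})}$.*

*Both statements hold even if all periods are powers of two and the returned schedule may use $m+m^{1-\tau}$ machines, for any fixed $0<\tau<1$.*

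We reduce from Unary Bin Packing, which asks whether items fit in $\kappa$ bins of capacity $B$, with all numbers given in unary. This problem is W[1]-hard with parameter $\kappa$. Under ETH, it has no $f(\kappa)N^{o(\kappa/\log\kappa)}$-time algorithm, where $N$ is the input length (Jansen et al., 2013). Our reduction passes the $\kappa$ bin loads from each period to the next.

### 5.1 A Chain of Equations

Cut the items into unit pieces and number the pieces $k=0,\dots,r-1$, keeping the pieces of each item consecutive. For each bin $i$, *stage* $k$ has integer variables $y_{k,i}\in[0,1]$ and $z_{k,i}\in[0,B]$. Its equations are
$$z_{k,i}-z_{k-1,i}-y_{k,i}=0\qquad(i=1,\dots,\kappa),$$
where the term $z_{-1,i}$ is omitted. If piece $k$ starts an item, we add $\sum_iy_{k,i}=1$. Otherwise, we add $y_{k,i}-y_{k-1,i}=0$ for every $i$. The $y$ variables select one bin per item and the $z$ variables record the loads. The system is therefore solvable exactly when the items fit.

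Write the system as
$$\sum_e a_{ce}x_e=d_c\quad\text{for each equation }c,\qquad x_e\in\{0,\dots,u_e\}. \tag{7}$$
We write $e\in c$ when $a_{ce}\ne0$, and then $a_{ce}=\pm1$. A variable $e$ of stage $k$ occurs in $\deg(e)\in\{1,2,3\}$ equations, all of stage $k$ or $k+1$. Put
$$u_c=\sum_{e\in c}u_e,\qquad h_c=d_c+\sum_{e:\,a_{ce}=-1}u_e .$$
In every equation, $0\le h_c\le u_c$.

### 5.2 PSP Instance Associated with the Equations

We create one *pool* of jobs for each variable $e$, and two pools $(c,+1)$ and $(c,-1)$ for each equation $c$. A pool inherits the stage of its variable or equation. Each stage has at most $6\kappa$ pools.

For every prime $\rho$, there are $\rho$ integers in $[1,\rho^7]$ such that all multisets of seven of them have distinct sums (Bose and Chowla, 1962). The construction takes time polynomial in $\rho$. Choose $\rho$ between $18\kappa$ and $36\kappa$, and put $W=\rho^7$. Add $8W$ to these integers and call the results *labels*.

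A sum of $\nu$ labels, with $1\le\nu\le7$, lies strictly between $8\nu W$ and $8(\nu+1)W$. It thus determines $\nu$, and then the multiset. Such a sum is at most $63W$, whereas a sum of eight or more labels exceeds $64W$. Give each pool $\pi$ a label $\gamma_\pi$ so that the pools of any three consecutive stages have distinct labels.

Let $\Theta$ be the least power of two with $\Theta\ge12800W$. Put $T_k=2^k\Theta$ and $\varepsilon=1/(2\Theta)$, so that $1/\varepsilon=O(\kappa^7)$. A job of stage $k$ and *value* $\xi$ has period $T_k$ and processing time $2^k\xi$. Its utilization is $\xi/\Theta$. The jobs are as follows.

- Pool $e$ has $u_e$ *light* jobs of value $50\gamma_e$ and $u_e$ *heavy* jobs of value $50\gamma_e+2\deg(e)$.
- Each pool $\pi=(c,\pm1)$ has $2u_c$ jobs. A light one has value $50\gamma_\pi$ and a heavy one has value $50\gamma_\pi+1$. The number of heavy jobs is $2h_c$ in $(c,+1)$ and $2(u_c-h_c)$ in $(c,-1)$.
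- For each variable $e$ and sign $\sigma=\pm1$, there are $u_e$ *anchors* of class $(e,\sigma)$. They have the stage of $e$ and value $\Theta-\Gamma_{e,\sigma}$, where
$$\Gamma_{e,\sigma}=50\Bigl(\gamma_e+2\sum_{c\ni e}\gamma_{(c,\sigma a_{ce})}\Bigr)+2\deg(e)<3200W\le\Theta/4 .$$

Let $m=2\sum_eu_e$ be the number of anchors. Since $\sum_cu_c=\sum_eu_e\deg(e)$, the total value of the pool jobs is
$$\sum_eu_e\Bigl(100\gamma_e+100\sum_{c\ni e}\bigl(\gamma_{(c,+1)}+\gamma_{(c,-1)}\bigr)+4\deg(e)\Bigr)=\sum_{e,\sigma}u_e\Gamma_{e,\sigma}.$$
The total utilization of the instance is therefore exactly $m$.

**Lemma 8.** *If (7) is solvable, then the jobs have a unit-speed schedule on $m$ machines. If they have a schedule on $m$ machines at speed $1+\varepsilon$, then (7) is solvable.*

*Proof.* Consider a machine with one anchor, of class $(e,\sigma)$ and stage $k$. Call it *on* if its other jobs are one light job of pool $e$ and two heavy jobs of each pool $(c,\sigma a_{ce})$ with $c\ni e$. Call it *off* if the same holds with light and heavy exchanged.

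Both kinds of machine are feasible at unit speed. Put the jobs of stage $k$ in the root of a tree of type $k$, and split each pair of stage $k+1$ between the two children of the root. Every row then has load exactly $T_k$.

Given a solution $x$, switch on $x_e$ machines of class $(e,+1)$ and $u_e-x_e$ machines of class $(e,-1)$, and switch the others off. This uses pool $e$ exactly. Pool $(c,+1)$ serves $u_c$ machines, and the number of them that are on is
$$\sum_{e:\,a_{ce}=1}x_e+\sum_{e:\,a_{ce}=-1}(u_e-x_e). \tag{8}$$
This equals $h_c$ precisely when equation $c$ holds. Of the $u_c$ machines served by pool $(c,-1)$, exactly $u_c-h_c$ are then on. All jobs are used, which proves the first claim.

Conversely, take a schedule at speed $1+\varepsilon<3/2$. An anchor has utilization at least $3/4$, so every machine has exactly one anchor. Consider a machine whose anchor has class $(e,\sigma)$ and stage $k$. By Lemma 1, its least period is at least $\tfrac34T_k/(1+\varepsilon)>T_k/2$. It is therefore a tree of type $k$.

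All processing times on this machine are multiples of $2^k$, and all loads are at most $2^k(\Theta+\tfrac12)$. So the loads are at most $T_k$. As the total utilization is $m$, every row of every machine is exactly full.

Fix a row, and count each of its pool jobs of stage $k+j$ as $2^j$ copies of its label. Let $\nu$ be the number of labels obtained and $\Sigma$ their sum. Since the row is full,
$$50\Sigma+\omega=\Gamma_{e,\sigma},$$
where $\omega\in[0,6\nu]$ is the excess due to heavy jobs. From $\Gamma_{e,\sigma}<50\cdot64W$ we get $\nu\le7$, and thus $\omega\le42$. Reducing modulo 50 gives $\omega=2\deg(e)$.

The labels are therefore $\gamma_e$ once and each $\gamma_{(c,\sigma a_{ce})}$ twice. Since $\nu\le7$, only stages $k$, $k+1$ and $k+2$ can occur, so the labels identify the pools. The row has one job of pool $e$, two jobs of each required equation pool of stage $k$, and one job of each required equation pool of stage $k+1$.

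The equality $\omega=2\deg(e)$ leaves two cases. Either the job of pool $e$ is light and all the others are heavy, or it is heavy and all the others are light. That job is in the root, so the same case holds on all rows. Hence the machine is on or off.

Let $x_e$ be the number of machines of class $(e,+1)$ that are on. Pool $e$ has $u_e$ light jobs, so $u_e-x_e$ machines of class $(e,-1)$ are on. Counting the heavy jobs of pool $(c,+1)$ shows that (8) equals $h_c$. Thus $x$ solves (7). ∎

**Proof of Theorem 2.** The instance has $O(r\kappa B)$ jobs, and its numbers have $O(r+\log\kappa)$ bits. It is built in polynomial time. By Lemma 8, an algorithm with the guarantee of Theorem 1 returns a schedule exactly when the items fit.

Since $\varepsilon$ depends only on $\kappa$, the first running time would put Unary Bin Packing in FPT. The second would solve it with exponent $O(\kappa^{7/8})=o(\kappa/\log\kappa)$.

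To allow extra machines, let $m_0$ be the number of machines above. Take $R=m_0^{\lceil1/\tau\rceil}$ copies of the instance, multiply all times in copy $j$ by $2^{j(r+7)}$, and set $m=Rm_0$.

Every job has utilization above $1/64$. By Lemma 1, the periods on one machine of speed below 2 differ by a factor of at most 128. Periods from different copies differ by a factor of at least 256, so copies cannot share a machine. If the items do not fit, speed $1+\varepsilon$ therefore requires at least $m+R>m+m^{1-\tau}$ machines. ∎

## 6 CONCLUSION

We studied non-preemptive, strictly periodic scheduling with harmonic periods on identical machines. We proved that the optimal number of machines can be attained in polynomial time with any fixed increase in speed, however small. The known factor-2 barrier thus depends on instances with almost no slack. This gives a worst-case counterpart, in terms of speed, to the experimental observation of (Grus et al., 2024).

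We also proved that, under ETH, the exponent of the running time cannot be $O(\varepsilon^{-1/8})$, while our algorithm achieves $O(\varepsilon^{-2}\log(1/\varepsilon))$. The algorithm establishes the complexity of the problem and is not intended for practical use. It remains open to find the right power of $1/\varepsilon$, and to decide whether the scheme extends to machines of different speeds.
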